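# Limits of Acceptance/Rejection for the Permanent of Dense Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber and Law sample perfect matchings by acceptance/rejection, using an upper bound on the permanent with one factor for each row. We determine how far this method can go on $n$ by $n$ 0-1 matrices whose row and column sums are at least $\gamma n$, for fixed $\gamma$. Allow any order of the columns, fixed in advance, and any row factors that satisfy the self-reducibility inequality on every set of remaining rows. Both may be tailored to the input. For $1/2\le\gamma<1$, the best such bound needs $\Theta(n^{(1-\gamma)/(2\gamma)})$ expected trials per sample in the worst case. For $\gamma<1/2$ it needs exponentially many. We also find the true worst case of the Huber–Law algorithm. For $1/2<\gamma<1$ it is $\Theta(n^{(1-\gamma)/(4\gamma-2)})$ trials, which is half the exponent previously proved. For $\gamma=1/2$ it is $\exp((1+o(1))\sqrt{n/32}\,\ln n)$.

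## 1 The Permanent and Product Bounds.

**Definition 1.1.** An $n$ by $n$ 0-1 matrix is *$\gamma$-dense* if each of its lines (rows and columns) contains at least $\gamma n$ ones.

The permanent $\operatorname{per}(A)=\sum_{\sigma}\prod_i A(i,\sigma(i))$ of such a matrix counts the perfect matchings of a dense bipartite graph. The Markov chain approach to this problem began with Broder [3], who considered $\gamma=1/2$. Jerrum, Sinclair and Vigoda [14] gave an approximation scheme for all nonnegative matrices, and Chen, Guo, Vigoda and Yang [4] recently reduced its dependence on $n$ to $\tilde O(n^3)$.

Acceptance/rejection is simpler and produces exact samples. One trial takes $O(n^2)$ operations. The expected number of trials per sample, which we call the *cost*, is the ratio of an upper bound on the permanent to the permanent. Huber [12] obtained cost $O(n^{(1-\gamma)/(2\gamma)})$ when all line sums equal $\gamma n$.

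Huber and Law [13] removed the regularity assumption. They replace the zeros of $A$ by a small number, scale the result to be nearly doubly stochastic, and divide each row by its maximum. To the resulting matrix $C$, with row sums $r(i)$, they apply the bound

$$M(C)=\prod_i\frac{h(r(i))}{e},\qquad h(r)=\begin{cases}r+\frac12\ln r+e-1,&r\ge1,\\ 1+(e-1)r,&r\le 1.\end{cases}\tag{1.1}$$

For $\gamma>1/2$ they prove that the cost $M(C)/\operatorname{per}(C)$ is $O(n^{(1-\gamma)/(2\gamma-1)})$.

Later work has kept this exponent. He [11] reduced the time for the scaling phase to $\tilde O(n^2)$. Kuck et al. [15] choose columns adaptively, which lets them use the tighter Schrijver–Soules bound [18]

$$M_{\rm SS}(C)=\prod_i\sum_k c^*_{ik}\,[b(k)-b(k-1)],\qquad b(k)=(k!)^{1/k},\quad b(0)=0,\tag{1.2}$$

where $c^*_{i1}\ge c^*_{i2}\ge\cdots$ are the entries of row $i$. Their guarantee for dense matrices is that of [13]. Harviainen, Röyskö and Koivisto [10] treat some columns exactly, and Harviainen and Koivisto [9] give further self-reducible bounds. We know of no matching lower bound for $\gamma$-dense inputs. This leaves two questions.

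1. What is the smallest cost that any bound with one factor per row can achieve?
2. Does the Huber–Law algorithm really break down as $\gamma$ approaches $1/2$?

The following definition makes the first question precise.

**Definition 1.2.** A *product bound* for a nonnegative matrix $A$ consists of a numbering of its columns and numbers $u_m(i)\ge0$ with the following property. Writing $U_m(R)=\prod_{i\in R}u_m(i)$, for every $m\ge 1$ and every set $R$ of $m$ rows,

$$\sum_{i\in R}A(i,m)\,U_{m-1}(R\setminus\{i\})\le U_m(R).\tag{1.3}$$

Its *value* is $U=U_n(\{1,\dots,n\})$, and its *cost* is $U/\operatorname{per}(A)$.

Inequality (1.3) is the self-reducibility condition that drives the sampler. By [13, Lemma 3.2], the factors $u_m(i)=h(\sum_{j\le m}C(i,j))/e$ satisfy it. In Definition 1.2, however, the factors and the numbering may depend on the whole matrix and need not be efficiently computable.

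Let $\operatorname{cost}_{\rm opt}(n,\gamma)$ be the maximum, over $\gamma$-dense $A$ with positive permanent, of the infimum of the costs of product bounds for $A$. Throughout, $\gamma$ is fixed, $n$ is large, and implied constants may depend on $\gamma$.

**Theorem 1.1.** *For $\gamma\in[1/2,1)$,*
$$\operatorname{cost}_{\rm opt}(n,\gamma)=\Theta\big(n^{(1-\gamma)/(2\gamma)}\big).$$
*For $\gamma\in(0,1/2)$, $\operatorname{cost}_{\rm opt}(n,\gamma)=e^{\Theta(n)}$.*

The upper bound is attained by an efficient algorithm, which covers Broder's case $\gamma=1/2$.

**Corollary 1.1.** *For $\gamma\in[1/2,1)$, an exactly uniform perfect matching of a $\gamma$-dense matrix can be generated in $O(n^{1.5+0.5/\gamma})$ expected operations on real numbers.*

Now let $\operatorname{cost}_{\rm HL}(n,\gamma)$ be the worst-case cost of the Huber–Law algorithm on $\gamma$-dense matrices.

**Theorem 1.2.** *For $\gamma\in(1/2,1)$,*
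$$\operatorname{cost}_{\rm HL}(n,\gamma)=\Theta\big(n^{(1-\gamma)/(4\gamma-2)}\big).$$
*At the threshold, $\ln\operatorname{cost}_{\rm HL}(n,1/2)=(1+o(1))\sqrt{n/32}\,\ln n$.*

For example, at $\gamma=.6$ the cost proved in [13] is $O(n^2)$. The true worst case is $\Theta(n)$, and the best product bound has worst case $\Theta(n^{1/3})$.

The breakdown at $1/2$ cannot be repaired by a different scaling, or by replacing (1.1) with (1.2).

**Theorem 1.3.** *For $\gamma\in[1/2,1)$ there are $\gamma$-dense matrices $A$ such that the following holds for every $C=XAY$ with entries in $[0,1]$, where $X$ and $Y$ are positive diagonal matrices. If $\gamma>1/2$, then*
$$\frac{M(C)}{\operatorname{per}(C)}=\Omega\big(n^{\frac{1-\gamma}{4\gamma-2}}\big),\qquad \frac{M_{\rm SS}(C)}{\operatorname{per}(C)}=\Omega\big(n^{\frac{1-\gamma}{4\gamma-2}}(\ln n)^{-\frac{\gamma}{4\gamma-2}}\big).$$
*If $\gamma=1/2$, both ratios are $e^{\Omega(\sqrt n)}$.*

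Section 2 gives the algorithm that attains Theorem 1.1, and Section 3 proves the lower bounds in that theorem. Section 4 proves the upper bounds for dense matrices. Section 5 constructs the examples for Theorems 1.2 and 1.3. Section 6 extends the main lower bound to deep rejection sampling.

## 2 The Sorted Algorithm.

A product bound gives a sampler as in [12, 13]. Start with $R$ equal to the set of all rows. For $m=n,\dots,1$, match column $m$ to row $i\in R$ with probability $A(i,m)U_{m-1}(R\setminus\{i\})/U_m(R)$ and remove $i$ from $R$. With the remaining probability, reject. The probabilities telescope, so a trial produces each permutation with probability equal to its weight divided by $U$.

Scaling does not change the available costs. Let $B=XAY$, where $X$ and $Y$ have positive diagonal entries $x_i$ and $y_j$. If $u$ is a product bound for $B$, then $u_m(i)/[x_i(y_1\cdots y_m)^{1/m}]$ is a product bound for $A$ with the same cost.

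Put $\alpha=.1n^{-2}$ and $\beta=1+\alpha$. Call $B$ *balanced* if all its line sums differ from 1 by less than $\alpha$. This is the accuracy used by Huber and Law. A balanced scaling exists whenever $\operatorname{per}(A)>0$ [16]. By the form of the van der Waerden inequality in [13, Lemma 4.3], a balanced matrix satisfies

$$\operatorname{per}(B)\ge e^{-.4}\,n!/n^n\ge\sqrt n\,e^{-n}.\tag{2.4}$$

The following bound uses the order of the entries in each row, whereas (1.1) uses only their sum and their maximum.

**Sorted Bound**

*Input:* $A$. *Output:* $B$, $u$.

1. **Find** a balanced scaling $B=XAY$.
2. **Number** the columns so that $y_1\le\dots\le y_n$.
3. **For** each row $i$, **let** $H_0(i)\leftarrow0$, and do steps 4 and 5 for $m=1,\dots,n$.
4. **Let** $\tilde H_m(i)\leftarrow\max\{H_{m-1}(i),B(i,m)\}$.
5. **Let** $H_m(i)\leftarrow\tilde H_m(i)\exp\big(B(i,m)/\tilde H_m(i)\big)$, or $0$ if $\tilde H_m(i)=0$.
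6. **Let** $u_m(i)\leftarrow H_m(i)/e$ for all $m$ and $i$.

**Lemma 2.1.** *The sorted bound is a product bound for $B$.*

*Proof.* If $\tilde H_m(i)=0$ for some $i\in R$, then the left side of (1.3) vanishes. Otherwise put $w=\sum_{i\in R}B(i,m)/\tilde H_m(i)$. Using $ew\le e^w$, as in [13], the left side of (1.3) is at most
$$e^{1-m}\,w\prod_{i\in R}\tilde H_m(i)\le e^{-m}e^{w}\prod_{i\in R}\tilde H_m(i)=U_m(R).\qquad\square$$

List the positive entries of row $i$ of $B$ in column order as $c_{i1},c_{i2},\dots$. Put $r_{ik}=c_{i1}+\dots+c_{ik}$ and $t_{ik}=c_{ik}/r_{ik}$. When $A$ is a 0-1 matrix, step 2 makes $c_{ik}$ nondecreasing in $k$ in every row at once.

**Lemma 2.2.** *The value $U$ of the sorted bound satisfies*
$$\ln(e^nU)\le n\alpha+\sum_{i,k}c_{ik}\big(\tfrac12t_{ik}+3t_{ik}^2\big).\tag{2.5}$$

This follows from a one-variable estimate, proved in the appendix. Since $t_{ik}\le1$, inequalities (2.4) and (2.5) already give $\operatorname{cost}_{\rm opt}(n,\gamma)=e^{O(n)}$ for every $\gamma$.

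## 3 Reversing Bregman's Theorem.

Let $G$ be an $N$ by $N$ 0-1 matrix that is *$D$-regular*, meaning that all line sums equal $D$. Bregman's Theorem [2] gives $\operatorname{per}(G)\le(D!)^{N/D}$. We show that when $G$ is dense and pseudorandom, every product bound is at least a constant times Bregman's bound, even if the permanent is much smaller.

The main term in the next lemma is familiar from entropy proofs of upper bounds on the permanent [17, 1]. Here it bounds $U$ from below. The rounding step is the one used in balanced sampling [7].

Let $u$ be a product bound for a 0-1 matrix $A$. In this section, $B$ is any doubly stochastic matrix that vanishes wherever $A$ does. Define
$$z_m(i)=\sum_{j\le m}B(i,j),\qquad L_m=\sum_i z_m(i)\ln u_m(i).$$
Here and below, terms with coefficient zero are omitted.

Each $L_m$ is finite. Indeed, by induction on (1.3), $U_m(R)$ is at least the permanent of the submatrix on rows $R$ and columns $1,\dots,m$. If $z_m(i)>0$, Birkhoff's theorem gives a perfect matching of $A$ that matches row $i$ to one of these columns, so $u_m(i)>0$. Note that $L_0=0$ and $L_n=\ln U$.

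**Lemma 3.1.** *Fix $m\ge1$, and put $w_i=B(i,m)/z_m(i)$ for $i$ in $I=\{i:z_m(i)>0\}$. For every $\tau\ge0$,*
$$L_m-L_{m-1}\ge\sum_{i\in I} B(i,m)\ln\frac1{w_i}-\tau^2-\sum_{i:\,w_i>\tau}B(i,m)\,w_i.\tag{3.6}$$

*Proof.* We have $z_{m-1}(i)=(1-w_i)z_m(i)$, so $u_{m-1}(i)>0$ whenever $w_i<1$. For $i\in I$, set
$$\ell_i=\ln u_m(i)-(1-w_i)\ln u_{m-1}(i)+w_i\ln w_i .$$
Then (3.6) is the case $\zeta=z_m$ of
$$\sum_{i\in I}\zeta_i\ell_i+\tau^2+\sum_{i:\,w_i>\tau}\zeta_iw_i^2\ge0.\tag{3.7}$$
The vector $z_m$ lies in the polytope
$$\Big\{\zeta\in[0,1]^I:\ \sum_i\zeta_i=m,\ \ \sum_i\zeta_iw_i=1\Big\}.$$
Since (3.7) is affine in $\zeta$, it suffices to prove it at the vertices.

A vertex has at most two fractional coordinates, and its coordinates have an integer sum. It can therefore be written as
$$\zeta=\theta\mathbf 1_{K\cup\{a\}}+(1-\theta)\mathbf 1_{K\cup\{a'\}},$$
where $|K|=m-1$, $a,a'\notin K$ and $0<\theta<1$. For an integral vertex, take $a=a'$. The second constraint says that
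$$\omega:=\sum_{i\in K}w_i=\theta(1-w_a)+(1-\theta)(1-w_{a'}).$$

Define a probability vector $\pi$ on $R=K\cup\{a\}$ by
$$\pi_a=w_a,\qquad \pi_i=w_i(1-w_a)/\omega\quad(i\in K).$$
If $\omega=0$, then $w_a=1$, and we take $\pi=0$ on $K$. In all cases $\pi_i>0$ implies $A(i,m)=1$, and $w_i=1$ implies $\pi_i=1$. By (1.3) and the weighted arithmetic–geometric mean inequality,
$$U_m(R)\ge\prod_{i:\,\pi_i>0}\big(U_{m-1}(R\setminus\{i\})/\pi_i\big)^{\pi_i}.$$
Taking logarithms gives
$$\sum_{i\in R}\big[\ln u_m(i)-(1-\pi_i)\ln u_{m-1}(i)+\pi_i\ln\pi_i\big]\ge0.$$

The same inequality holds for the corresponding vector $\pi'$ on $K\cup\{a'\}$. Average the two with weights $\theta$ and $1-\theta$. Since $\theta\pi_i+(1-\theta)\pi'_i=w_i$ on $K$, the result is
$$\sum_i\zeta_i\ell_i+\theta\psi(w_a)+(1-\theta)\psi(w_{a'})-\psi\big(\theta w_a+(1-\theta)w_{a'}\big)\ge0,$$
where $\psi(v)=(1-v)\ln(1-v)$. On $[0,1]$ we have $-v\le\psi(v)\le-v+v^2$. Hence the three $\psi$ terms total at most
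$$\theta w_a^2+(1-\theta)w_{a'}^2\le\tau^2+\sum_{i:\,w_i>\tau}\zeta_iw_i^2,$$
which proves (3.7). $\square$

For a $D$-regular matrix $G$ of order $N$, let $\sigma(G)$ be the spectral norm of $G-(D/N)J$, where $J$ is the all-ones matrix.

**Lemma 3.2.** *Suppose that the 0-1 matrix $A$ has square diagonal blocks $G_1,G_2,\dots$, where $G_j$ has order $N_j$ and is $D_j$-regular with $D_j\ge N_j/2$. The entries outside these blocks are arbitrary. Then every product bound for $A$ satisfies*
$$U\ge\prod_j (D_j!)^{N_j/D_j}\exp\big(-27-7\sigma(G_j)^2/D_j\big).\tag{3.8}$$

*Proof.* Let $B$ be block diagonal with blocks $G_j/D_j$. We sum (3.6) over the columns of one block $G$, with parameters $N,D,\sigma$. Order these columns as in the product bound, and use $\tau=4/\ell$ for the $\ell$th of them.

If a column contains the $k$th one of row $i$ of $G$, then $w_i=1/k$. The main terms therefore total $(N/D)\ln D!$. The terms $\tau^2$ total at most $16\pi^2/6<27$.

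The $k$th one of row $i$ contributes to the last sum in (3.6) only if it lies in a column with $\ell>4k$, and it then contributes $1/(Dk)$. In that case row $i$ has fewer than $k$ ones in the first $4k$ columns of $G$, while $4kD/N\ge2k$. Let $v$ be the indicator vector of those columns. Then $\|(G-(D/N)J)v\|^2\le4k\sigma^2$, so there are at most $4\sigma^2/k$ such rows. These contributions total at most
$$\sum_k \frac{4\sigma^2}{Dk^2}\le\frac{7\sigma^2}{D}.$$
Summing over the blocks gives (3.8). $\square$

**Lemma 3.3.** *Fix $\gamma\in[1/2,1)$, and let $D=\lceil\gamma N\rceil$. For all large $N$ there is a $D$-regular matrix $G$ of order $N$ with $\sigma(G)^2=O(N)$ and $\operatorname{per}(G)=O(\sqrt N\,(D/e)^N)$.*

*Proof.* Choose $G$ uniformly among the $D$-regular matrices. Tikhomirov and Youssef [19, Theorem B] prove that a uniform regular matrix with degree between $\sqrt N$ and $N/2$ has $\sigma=O(\sqrt N)$ with probability at least $1-1/N$. This applies to $J-G$, which has the same $\sigma$ as $G$.

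Greenhill and McKay [8, Theorem 2.5] prove that, when $\rho=D/N$ is bounded away from 0 and 1,
$$\mathbb E\operatorname{per}(G)=N!\,\rho^N\exp\Big(\frac{1-\rho}{2\rho}+o(1)\Big).$$
Markov's inequality and Stirling's formula finish the proof. $\square$

*Proof of the lower bounds in Theorem 1.1.* For the matrix of Lemma 3.3, the right side of (3.8) is $\Omega((D/e)^ND^{N/(2D)})$. Since $N/D=1/\gamma+O(1/N)$, this exceeds $\operatorname{per}(G)$ by a factor $\Omega(N^{(1-\gamma)/(2\gamma)})$. Taking $N=n$ settles the case $\gamma\ge1/2$.

For $\gamma<1/2$ we pad, in the manner of Broder [3]. Use Lemma 3.3 with density $1/2$ to fix one matrix $G_0$, of constant order $N_0$, whose factor in (3.8) is at least $2\operatorname{per}(G_0)$. Put $d=\lceil\gamma n\rceil$ and $k=\lfloor(n-2d)/N_0\rfloor$. Let $A$ have the following diagonal blocks, in order:

- an all-ones block of order $n-d-kN_0\ge d$;
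- $k$ copies of $G_0$;
- an all-ones block of order $d$.

Put ones above the diagonal blocks and zeros below them. Then $A$ is $\gamma$-dense, and its permanent is the product of the permanents of the blocks. All-ones blocks have $\sigma=0$, so by (3.8) every product bound has cost at least $e^{-54}2^k$. $\square$

## 4 Scalings of Dense Matrices.

In this section $A$ has entries in $[0,1]$, with at least $d\ge n/2$ ones in every line, and $B=XAY$ is balanced. Let $\mu_i$ be the largest entry in row $i$ of $B$. The analysis in [13] bounds $\max_i\mu_i$. We refine its block-counting argument to control $S=\sum_i\mu_i$ instead.

**Lemma 4.1.** *The following hold.*

(a) *If $d\ge\gamma n$ with $\gamma>1/2$, then $S\le\gamma/(2\gamma-1)+O(1/n)$.*

(b) *$S\le\sqrt{n/2}+O(1)$.*

(c) *$\sum_{i,j}B(i,j)^2\le4$.*

*Proof.* Write $x(I)$, $y(I')$ and $B(I,I')$ for sums over index sets. Let $T$ index the $d$ smallest $x_i$, and let $W$ index the $d$ smallest $y_j$. Put $\xi=x(T)$, $\eta=y(W)$ and $Q=B(T^c,W^c)$. Each line of $A$ contains $d$ ones, so
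$$y_j\le\beta/\xi,\qquad x_i\le\beta/\eta,\qquad \mu_i\le\beta x_i/\xi\le\beta^2/(\xi\eta).\tag{4.9}$$
Subtracting the column sums outside $I'$ from the row sums in $I$ gives
$$x(I)\,y(I')\ge B(I,I')\ge|I|+|I'|-n+B(I^c,I'^c)-.2/n.\tag{4.10}$$
In particular, $\xi\eta\ge2d-n+Q-.2/n$. By (4.9), $\sum_{i\in T}\mu_i\le\beta$, and so
$$S\le\beta+\beta^2(n-d)/(\xi\eta).\tag{4.11}$$
This proves (a).

For (b), let $j^*$ be a column of $W$ with the largest $y_j$. If row $i$ of $A$ has a one outside $W$, then $\mu_i$ is attained outside $W$. Otherwise the row has ones throughout $W$, and $\mu_i$ is attained at $j^*$ or outside $W$. In either case $\mu_i\le B(i,j^*)+B(i,W^c)$. Summing this over $T^c$ gives $S\le2\beta+Q$. Use this estimate when $Q\le\sqrt{n/2}+1$, and use (4.11) otherwise.

For (c), the rows of $T$ contribute at most $\beta\sum_{i\in T}\mu_i\le\beta^2$. By symmetry, so do the columns of $W$. The block $T^c\times W^c$ contributes at most $1$ if $Q\le1$. If $Q>1$, it contributes at most $\beta^2Q/(\xi\eta)\le1.25\beta^2$. $\square$

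*Proof of the upper bounds in Theorem 1.2.* Let $B$ be the balanced matrix computed by the algorithm, with row sums $\rho_i\le\beta$. Then
$$\frac{M(C)}{\operatorname{per}(C)}=\frac{\prod_i\mu_i\,h(\rho_i/\mu_i)}{e^n\operatorname{per}(B)},\qquad \mu_i\,h(\rho_i/\mu_i)\le1+\alpha+\tfrac12\mu_i\ln(1/\mu_i)+2\mu_i .$$
By (2.4) and Jensen's inequality, the logarithm of the cost is at most
$$\tfrac12S\ln(n/S)+2S-\tfrac12\ln n+O(1).$$
This expression is increasing for $S\le n$. Substitute the bounds of Lemma 4.1(a) and (b). $\square$

The sum $S$ can be of order $\sqrt n$. The sorted bound avoids this loss because it depends mainly on the smallest positive entries of each row.

From now on let $A$ be a 0-1 matrix, and use the notation of Section 2. Set $c_i(r)=c_{ik}$ for $r_{i,k-1}<r\le r_{ik}$, and $c_i(r)=0$ beyond the row sum. Put $V(r)=\sum_ic_i(r)$.

**Lemma 4.2.** *For $0<r\le1/25$, $V(r)\le\beta(1+5\sqrt r)\,n/d$.*

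*Proof.* Put $\kappa=\sqrt r\le1/5$ and $I=\{i:x_i\le\kappa/\eta\}$. We first show that
$$x(I)\le(1+5\kappa)\,\xi\,|I|/d.\tag{4.12}$$
If $|I|\le d$, then $I$ indexes the smallest members of $T$, and (4.12) is immediate. Otherwise $T\subsetneq I$. In that case (4.10) gives $x(I)\eta\ge.8|I\setminus T|$, so
$$x(I)-\xi\le\kappa|I\setminus T|/\eta\le1.25\kappa\,x(I),$$
and (4.12) follows again. By (4.9), the rows in $I$ contribute at most $\beta(1+5\kappa)|I|/d$ to $V(r)$.

Now let $i\notin I$. Every column satisfies $y_j\ge(1-\alpha)/\sum_{i'}x_{i'}\ge.8\eta/n$. So every positive entry in row $i$ is at least $.8\kappa/n$. If $r_{i,k-1}<r\le r_{ik}$, it follows that $k-1\le1.25\kappa n\le2.5\kappa d$. At least $d-k+1$ entries in the row are as large as $c_{ik}$. Hence
$$c_i(r)\le\frac{\beta}{d(1-2.5\kappa)}\le\frac{\beta(1+5\kappa)}d .$$
Adding the two kinds of rows proves the lemma. $\square$

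*Proof of the upper bound in Theorem 1.1 for $\gamma\ge1/2$.* Take $d=\lceil\gamma n\rceil$. For $r\in(r_{i,k-1},r_{ik}]$ we have $t_{ik}\le\min\{1,c_i(r)/r\}$. Lemma 4.1(c) says that $\int_0^\infty V(r)\,dr\le4$. Splitting the range of $r$ at $1/n$ and $1/25$, and applying Lemma 4.2, gives
$$\sum_{i,k}c_{ik}t_{ik}\le1+\int_{1/n}^{1/25}\frac{V(r)}r\,dr+100\le\frac nd\ln n+O(1).$$
For $r\le1/25$ we have $c_i(r)\le c_i(1/25)$. Also $\int_0^\infty\min\{1,c^2/r^2\}\,dr=2c$. Therefore
$$\sum_{i,k}c_{ik}t_{ik}^2\le2V(1/25)+100=O(1).$$
Lemma 2.2 now gives
$$\operatorname{per}(B)\le U=O\big(n^{n/(2d)}e^{-n}\big).\tag{4.13}$$
Dividing $U$ by (2.4) shows that the cost is $O(n^{(1-\gamma)/(2\gamma)})$. $\square$

By (2.4) and (4.13), scaling alone determines the permanent of a $(1/2)$-dense matrix within a factor $O(\sqrt n)$. The all-ones matrix and the direct sum of two all-ones blocks attain the two extremes. For comparison, the entropy estimate of Cuckler and Kahn [6] for Dirac graphs has error $e^{o(n)}$.

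*Proof of Corollary 1.1.* Steps 2 to 6 of the algorithm take $O(n^2)$ operations, as does each trial. It remains to bound the time for scaling.

An $n/2$ by $n/2$ zero block can be detected by sorting the rows. If there is one, the perfect matchings are those of two disjoint complete bipartite graphs, and sampling is trivial. Otherwise $A$ is fully indecomposable, so it has an exact doubly stochastic scaling. For that scaling, (4.9) and (4.10) hold without error terms.

Suppose $\xi\eta<1/2$. Then $2d=n$ and $Q<1/2$. Choose a one of $A$ at some $(i,j)\in T^c\times W^c$. It satisfies $x_i\eta\ge1-Q>1/2$ and likewise $y_j\xi>1/2$. Hence $B(i,j)>1/2>Q$, a contradiction.

So $\xi\eta\ge1/2$. Since $\eta/n\le y_j\le1/\xi$, the column multipliers are within a factor $2n$ of each other, and the same holds for the row multipliers. When this ratio is $\chi$, the algorithm of Cohen, Mądry, Tsipras and Vladu [5] reaches accuracy $\alpha$ in time $\tilde O(n^2\log\chi\,\log^2\alpha^{-1})$. Here that is $\tilde O(n^2)$. $\square$

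## 5 A Hard Example for the Huber–Law Bound.

Fix $\gamma\in[1/2,1)$ and $d=\lceil\gamma n\rceil$. Let $s=\lfloor n/\ln n\rfloor$ if $\gamma>1/2$, and let $s=1$ if $\gamma=1/2$. Put $q=d-s$ and $p=n-q$. The example is
$$A=\begin{pmatrix}P&J\\ J&J\end{pmatrix},\tag{5.14}$$
where $P$ is a $p$ by $p$ circulant 0-1 matrix with $s$ ones in each line. The matrix $A$ is $\gamma$-dense. For $\gamma=1/2$, one may take $P$ to be the identity.

**Reduction to one parameter.** For a nonzero nonnegative row $a$, define
$$\phi_1(a)=\frac{\|a\|_\infty}e\,h\Big(\frac{\|a\|_1}{\|a\|_\infty}\Big),\qquad \phi_2(a)=\sum_ka_k^*\,[b_0(k)-b_0(k-1)],$$
where $b_0(k)=(k+\frac12\ln(k+1))/e$ and $a^*$ is $a$ in nonincreasing order.

The function $\mu\mapsto\mu h(r/\mu)$ is nondecreasing. So $\phi_1$ is monotone in the entries, and $M(C)$ is at least the product of $\phi_1$ over the rows of $C$. Stirling's formula gives $b\ge b_0$. Summation by parts then shows that $M_{\rm SS}(C)$ is at least the product of $\phi_2$ over the rows.

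Both $\phi_1$ and $\phi_2$ are homogeneous, so row scalings cancel. It therefore suffices to bound from below
$$\Lambda_\phi(y)=\sum_i\ln\phi\big((A(i,j)y_j)_j\big)-\sum_j\ln y_j-\ln\operatorname{per}(A),\qquad\phi\in\{\phi_1,\phi_2\}.$$
We also use
$$F(y)=\sum_i\ln\sum_jA(i,j)y_j-\sum_j\ln y_j.$$

**Lemma 5.1.** *Replace the first $p$ coordinates of $y$ by their geometric mean, and do the same for the last $q$. This does not increase $F$, $\Lambda_{\phi_1}$ or $\Lambda_{\phi_2}$.*

*Proof.* All three functions are invariant under cyclic shifts of the first $p$ coordinates and permutations of the last $q$. It is therefore enough to show that they are convex in $(\ln y_j)_j$.

This is standard for $F$. Since $b_0$ is increasing and concave, $\phi_2$ is a maximum of linear forms with positive coefficients, which gives the claim for $\phi_2$.

For $\phi_1$, let $\Gamma(v)=\ln h(e^v)$ for $v\ge0$. With $\rho=e^v$,
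$$0<\Gamma'=\frac{\rho+1/2}{h(\rho)}<1,\qquad \Gamma''=\frac{\rho(v/2+e-2)-1/4}{h(\rho)^2}>0.$$
Thus $\ln(e\phi_1)=\ln\|a\|_\infty+\Gamma(\ln\|a\|_1-\ln\|a\|_\infty)$ is a convex, nondecreasing function of $\ln\|a\|_\infty$ and $\ln\|a\|_1$. Both of these are convex in $(\ln y_j)_j$. $\square$

We may now assume that $y_j=1$ on the first $p$ columns and $y_j=\lambda/q$ on the rest. The first $p$ rows of $AY$ then have sum $s+\lambda$, and the other rows have sum $p+\lambda$. Thus
$$F(\lambda)=p\ln(s+\lambda)+q\ln(p+\lambda)-q\ln(\lambda/q).$$
The derivative of $F$ vanishes at the positive root $\lambda_0$ of $\lambda(p+\lambda)=q(s+\lambda)$. This root satisfies
$$\lambda_0=(2\gamma-1)n+O(s)\quad(\gamma>1/2),\qquad \lambda_0=\sqrt{n/2}+O(1)\quad(\gamma=1/2).$$

At $\lambda_0$, normalizing the rows of $AY$ gives a doubly stochastic matrix $B_0$, and $\operatorname{per}(A)=e^{F(\lambda_0)}\operatorname{per}(B_0)$. Consequently
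$$\Lambda_\phi=[F(\lambda)-F(\lambda_0)]+E_\phi(\lambda)-\ln\big(e^n\operatorname{per}(B_0)\big),\tag{5.15}$$
where $E_\phi(\lambda)\ge0$ is the sum of $\ln(e\phi(a)/\|a\|_1)$ over the rows $a$ of $AY$.

**The three terms.** Put $\theta=\ln(\lambda/\lambda_0)$. As a function of $\theta$, $F$ is convex. For $|\theta|\le1$ its second derivative is at least $pq\lambda/(p+\lambda)^2=\Omega(\lambda_0)$. Hence
$$F(\lambda)-F(\lambda_0)=\Omega\big(\lambda_0\min\{\theta^2,1\}\big).\tag{5.16}$$

If $\lambda\le q$, each row of $AY$ has maximum 1, attained at least $s$ times. Hence
$$e\phi_1(a)\ge\|a\|_1+\tfrac12\ln(1+\|a\|_1),\qquad e\phi_2(a)\ge\|a\|_1+\tfrac12\ln(1+s).\tag{5.17}$$

Finally, (4.13) gives $\ln(e^n\operatorname{per}(B_0))\le\ln n+O(1)$. For $\gamma>1/2$ we need the sharper estimate
$$\ln\big(e^n\operatorname{per}(B_0)\big)\le\tfrac12\ln n+O(1).\tag{5.18}$$
To prove it, apply Lemma 2.2 to $B_0$. Since $\lambda_0<q$, the $q$ identical columns come first in sorted order, and so $t_{ik}=1/k$ for $k\le q$. All positive entries of $B_0$ are $\Theta(1/n)$, so $t_{ik}=O(1/n)$ for $k>q$. Each of the first $q$ columns sums to 1, and (5.18) follows.

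*Proof of Theorem 1.3.* First let $\gamma>1/2$. If $|\theta|\ge1/\ln n$, then (5.15) and (5.16) give $\Lambda_\phi=\Omega(n/\ln^2n)$, which is more than enough. Otherwise $\lambda=(2\gamma-1)n+O(n/\ln n)<q$, and
$$\frac p{s+\lambda}+\frac q{p+\lambda}=\frac\gamma{2\gamma-1}+O\Big(\frac1{\ln n}\Big).$$
By (5.17) and $\ln(1+v)\ge v-v^2$,
$$E_{\phi_1}\ge\frac{\gamma}{4\gamma-2}\ln n-O(1),\qquad E_{\phi_2}\ge\frac{\gamma}{4\gamma-2}\ln s-O(1).$$
Subtracting (5.18) gives both claims.

Now let $\gamma=1/2$. If $|\theta|\ge1$, the first term of (5.15) is $\Omega(\sqrt n)$. Otherwise $\lambda=\Theta(\sqrt n)$, and by (5.17) the first $p$ rows give $E_\phi=\Omega(p/\lambda)=\Omega(\sqrt n)$. The last term of (5.15) subtracts only $O(\ln n)$. $\square$

*Proof of the lower bounds in Theorem 1.2.* The algorithm replaces $A$ by a matrix $A'\ge A$ with $\operatorname{per}(A')\le2\operatorname{per}(A)$ [13, Section 2]. It then finds a balanced scaling $XA'Y$. Since $\phi_1$ is monotone, the cost is at least $\frac12\exp\Lambda_{\phi_1}(y)$. For $\gamma>1/2$, the preceding proof gives the result.

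For $\gamma=1/2$, we locate the scaling that the algorithm chooses. By (2.4) and (4.13),
$$\frac{e^{F(y)}}{\operatorname{per}(A)}\le\frac{2\beta^n}{\operatorname{per}(XA'Y)}=O(e^n),\qquad \frac{e^{F(\lambda_0)}}{\operatorname{per}(A)}=\frac1{\operatorname{per}(B_0)}=\Omega(e^n/n).$$
So $F(y)-F(\lambda_0)=O(\ln n)$, and this remains true after the averaging of Lemma 5.1. By (5.16), the averaged scaling has $\lambda=(1+o(1))\sqrt{n/2}$. Now (5.17) gives
$$E_{\phi_1}\ge(1-o(1))\frac{p\ln\lambda}{2\lambda}=(1-o(1))\sqrt{n/32}\,\ln n,$$
and (5.15) completes the proof. $\square$

## 6 Deep Rejection Sampling.

The method of [10] treats columns $m+1,\dots,n$ exactly and uses a product bound only on the other $m$ columns. Its upper bound is
$$U^{(m)}=\sum_{|R|=m}\operatorname{per}\big(A[R^c,\{m+1,\dots,n\}]\big)\,U_m(R).$$
The next result shows that treating even half of the columns exactly does not improve the exponent in Theorem 1.1.

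**Theorem 6.1.** *Fix $\gamma\in[1/2,1)$, and let $A$ be the matrix of Lemma 3.3 with $N=n$. Let $1\le m\le n$. For any numbering of the columns and any nonnegative factors that satisfy (1.3) at levels $1,\dots,m$,*
$$U^{(m)}/\operatorname{per}(A)=\Omega\big(m^{(1-\gamma)/(2\gamma)}\big).$$

*Proof.* Let row $i$ have $k_i$ ones in the first $m$ columns, and put $z_i=k_i/D$. Sum (3.6) over these columns as in Lemma 3.2, and use $\ln k!\ge k\ln k-k+\frac12\ln(k+1)$. This gives
$$L_m\ge\sum_iz_i\ln z_i+m\ln D-m+\frac1{2D}\sum_i\ln(k_i+1)-O(1).$$
By the spectral bound, only $O(n/m)$ rows have $k_i<m/4$. Hence $\sum_i\ln(k_i+1)\ge n\ln m-O(n)$.

Form $A'$ by replacing each of the first $m$ columns of $A$ with the vector $u_m$. Then $\operatorname{per}(A')=m!\,U^{(m)}$. Let $B'$ be the doubly stochastic matrix with entries $z_i/m$ on these columns and $A(i,j)/D$ elsewhere.

The van der Waerden inequality has the standard variational form
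$$\operatorname{per}(A')\ge\frac{n!}{n^n}\exp\sum_{i,j}B'(i,j)\ln\frac{A'(i,j)}{B'(i,j)}.$$
(Restrict $A'$ to the support of $B'$, scale it to be doubly stochastic, and use nonnegativity of relative entropy.) Here the exponent equals $(n-m)\ln D+L_m-\sum_iz_i\ln z_i+m\ln m$. Therefore
$$U^{(m)}=\Omega\Big(\frac{n!\,D^n}{n^n}\cdot\frac{m^me^{-m}}{m!}\cdot m^{n/(2D)}\Big).$$
The first factor is $\Omega(\operatorname{per}(A))$ by Lemma 3.3, the second is $\Omega(m^{-1/2})$, and $n/D=1/\gamma+O(1/n)$. $\square$

## 7 Conclusions.

For $1/2<\gamma<1$, the exponent in the cost of the Huber–Law algorithm is exactly half the one originally proved. Its divergence at $\gamma=1/2$ is real, and it persists under every scaling and with the Schrijver–Soules bound. Sorting the columns and following the entries of each row in order removes the divergence. This gives all $\gamma$-dense matrices with $\gamma\ge1/2$ the exponent that Huber obtained for regular ones. No product bound has a smaller worst-case exponent, and below density $1/2$ the worst-case cost of product bounds is exponential.

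These lower bounds concern a method, and do not bound the complexity of the problem itself. Theorem 1.1 assumes a column order fixed in advance and requires (1.3) for every set of rows. Theorem 1.3 also applies to adaptive column choices, but only when the sampler's initial bound is (1.1) or (1.2).

## 8 Appendix

*Proof of Lemma 2.2.* Fix a row and drop the index $i$. A zero entry leaves $H$ unchanged. A positive entry $c$ changes $H$ to $H+c+c\,f(H/c)$, where
$$f(v)=\begin{cases}e-1-v,&0\le v\le1,\\[2pt] \sum_{j\ge1}v^{-j}/(j+1)!,&v\ge1.\end{cases}$$
The function $f$ is positive and decreasing. Positivity shows that $H\ge r_{k-1}$ just before $c_k$ is processed. Monotonicity then gives $f(H/c_k)\le f(1/t_k-1)$. We claim that
$$f(1/t-1)\le t/2+3t^2\qquad(0<t\le1).\tag{8.19}$$

**Case I: $t\ge1/2$.** The left side equals $e-1/t$. By the arithmetic–geometric mean inequality,
$$\frac1{2t}+\frac1{2t}+3t^2\ge3(3/4)^{1/3}>e,$$
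so the left side is at most $3t^2$.

**Case II: $t\le1/2$.** Put $\nu=t/(1-t)$, so that $\nu\le t+2t^2\le2t\le1$. Then
$$f(1/\nu)\le\nu/2+(e-5/2)\nu^2\le t/2+2t^2.$$

This proves (8.19). Summing over the positive entries of the row gives
$$H_n\le1+\alpha+\sum_kc_k\big(t_k/2+3t_k^2\big).$$
Apply $\ln H_n\le H_n-1$ and sum over the rows to obtain (2.5). $\square$
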